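# Spectral Monitoring of Nonnegative Feedback Networks from Fewer Periods than Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervisor of a coupled feedback network needs its stability margin more than its coupling matrix. We determine how much data the margin requires. The network has $n$ channels, known time-varying gains, and an unknown nonnegative coupling $\Phi$ with bounded resolvent. For fixed $\rho_0<\rho_1<1$ and $K$, the task is to distinguish $\|\Phi^m\|\le K\rho_0^m$ for all $m$ from $\rho(\Phi)\ge\rho_1$. Suppose the gains move together and sweep a fixed range. Suppose also that the latent inputs are independent over time and uniformly sub-Gaussian, with an unknown entrywise nonnegative covariance whose diagonal is bounded below. Then $n^{2/(2+\omega)+o(1)}$ periods are necessary and sufficient, where $\omega\in(0,1)$ is a harmonic measure of the gain range. The test uses only full-period outputs and needs no sparsity, symmetry or Perron gap. One of its two branches is an exhaustive search. The lower bound holds even with white Gaussian inputs and all window outputs observed, for every nonadaptive gain design whose cross-channel mean stays in the same range. In that experiment, $n^{1-o(1)}$ periods are needed to estimate $\Phi$ in operator norm, to monitor signed couplings, or to monitor with a fixed number of gain regimes or with i.i.d. gains.

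## I. Introduction

Markets with mandated rebalancing, grids with price-responsive loads and platforms with automated bidders all run many feedback loops at once, and each loop passes its disturbances to the others. A supervisor must decide whether the loops are jointly close to instability. The record available for this decision is short. There may be thousands of channels, while the coupling stays constant for only a few hundred periods.

Woo [1] recently modeled such systems by a loop matrix $L_t=\Phi\,\mathrm{diag}(\gamma_t)$, with unknown coupling $\Phi\ge0$ and disclosed gains $\gamma_t$. That paper shows that gain variation identifies $\Phi$ locally, and it builds spectral alarms from an estimate of $\Phi$. Its guarantees concern fixed $n$ and require a separately observed pre-window output. Large networks, contaminated outputs and uniform validity at a degenerate Perron root are left open. Behind these problems is the question of whether a network has to be learned before it can be monitored.

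We show that it does not, because the closed loop already computes powers of $\Phi$. If all gains equal $\gamma$, the loop applies $\sum_m\gamma^m\Phi^m$ to its input. Sweeping $\gamma$ traces out a generating function of feedback walks, and nonnegativity prevents those walks from cancelling.

The resulting sample size has a simple explanation. A dangerous cluster of $k$ channels can be found by search when the number of periods $T$ exceeds $k$. The cluster also contributes a pole of weight $k/n$ to the generating function. That function is measured with error $T^{-1/2}$, which grows to $T^{-\omega/2}$ on extrapolation to the pole. Every cluster is caught once $T/n\gg T^{-\omega/2}$, which gives

$$T=n^{2/(2+\omega)+o(1)}.\tag{1}$$

*Contributions.* We work with a fixed gap between the safe and unsafe radii, and with bounded transient growth in the safe class.

(i) For a common gain sweep and nonnegatively correlated sub-Gaussian inputs, we give an output-only alarm that attains (1), uniformly over directed nonnegative networks (Theorem 1).

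(ii) We prove that no test improves the exponent, under any nonadaptive design whose mean gain stays in the same range (Theorem 2).

(iii) For clusters of $k\ge n^{2/(2+\omega)}$ channels, the sample complexity is $(n/k)^{2/\omega}n^{o(1)}$. It is attained by a statistic that sees only the sum of the outputs (Theorems 1 and 2).

(iv) The polynomial saving disappears for signed couplings, for finitely many regimes, for i.i.d. gains, and for estimation of $\Phi$ (Corollary 1).

Table I collects the results.

**Table I. Periods required.**

| Task | Coupling | Gains | Periods |
|---|---|---|---|
| Monitor | nonnegative | common sweep | $n^{2/(2+\omega)+o(1)}$ |
| Monitor, cluster size $k\ge n^{2/(2+\omega)}$ | nonnegative | common sweep | $(n/k)^{2/\omega}n^{o(1)}$ |
| Monitor | nonnegative | finitely many regimes, or i.i.d. | at least $n^{1-o(1)}$ |
| Monitor | signed | any nonadaptive | at least $n^{1-o(1)}$ |
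| Estimate $\Phi$ in operator norm | nonnegative | any nonadaptive | at least $n^{1-o(1)}$ |

## II. Related Work

The model and the use of disclosed gains are from [1]. Four other literatures supply comparisons and tools.

*Finite-sample stability inference.* Xu, Guo and Ferrari-Trecate [2] estimate a spectral radius through least squares, using at least as many samples as states. Tu, Boczar and Recht [3] show that passive estimation of an $\mathcal H_\infty$ norm is essentially no easier than identification. Costa et al. [4] find that likelihood-based stability inference for Ornstein–Uhlenbeck processes breaks down when the effective sample size falls below the dimension. These models have signed coefficients and no gain variation. In our model, either feature forces $n^{1-o(1)}$ periods.

*Testing without learning.* The bulk spectrum of a covariance matrix can be estimated from $o(n)$ samples [5], but a bounded spike in an arbitrary direction cannot be detected [6]. Butucea and Ingster [7] detect a positive submatrix in pure noise by combining a sum with a scan, and our alarm has the same two-branch form. Our null hypothesis, however, contains structured networks that can mask any fixed sum. The pairing of linear statistics with moment-matched priors follows [8], [9].

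*Analytic continuation.* Harmonic measure is known to govern extrapolation from noisy data [10], [11], and Blaschke products are the classical extremal functions [12]. An unsafe network can have poles at unknown positions, so we need an extrapolation functional whose moments are also nonnegative. Our construction uses the saddle-point positivity of coefficients of large powers, as in [13], [14].

*Planted-versus-planted testing.* Schramm and Wein [15] and Rush et al. [16] bound the power of low-degree polynomials by cumulants. Sohn and Wein [17] and Skeja et al. [18] use certificates that depend on latent variables, and [18] exploits equality of tree moments. These bounds concern polynomial procedures, and the untruncated cumulant series can diverge [19]. Our Lemma 4 uses a resampling argument in the style of Stein's method to bound total variation by finitely many cumulants, provided each latent label has small influence.

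To our knowledge, no earlier result tests the spectral radius of a general nonnegative network from polynomially fewer observations than nodes.

## III. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\mathbf 1$ is the all-ones vector. The order $\ge$ is entrywise, and $\succeq$ is the semidefinite order. Constants $c,C>0$ never depend on $n$ or $T$.

### A. Observation model

As in [1], the pre-window, clearing-window and post-window outputs in $\mathbb R^n$ satisfy

$$\mathbf r_{2,t}=L_t(\mathbf r_{1,t}+\mathbf r_{2,t})+\mathbf v_t,\qquad \mathbf r_{\mathrm{on},t}=-\theta\,\mathbf r_{2,t}+\mathbf C\,\mathbf r_{1,t}+\mathbf w_t$$

for $t=1,\dots,T$. The full-period output is

$$\mathbf y_t=\mathbf r_{1,t}+\mathbf r_{2,t}=(I-L_t)^{-1}\mathbf e_t,\qquad \mathbf e_t=\mathbf r_{1,t}+\mathbf v_t .$$

The gains are deterministic, or independent of the inputs and conditioned on. We absorb each channel's peak gain into $\Phi$. Thus $\gamma_{it}\in[0,1]$, and $\rho(\Phi)$ is the loop radius at full gain.

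Our alarm sees only $\mathbf y_t$ and the gains. Our lower bounds hold in the *full Gaussian experiment*. There $\mathbf r_{1,t},\mathbf v_t,\mathbf w_t$ are independent standard Gaussian vectors, $\theta$ and $\mathbf C$ are known, and all three window outputs are observed.

### B. Safe and unsafe networks

Fix $0<\rho_0<\rho_1<1$ and $K\ge2/(1-\rho_1)$. Define

$$\begin{aligned}\mathcal H_0&=\{\Phi\ge0:\ \|\Phi^m\|\le K\rho_0^m\ \text{ for all }m\ge0\},\\ \mathcal H_1&=\{\Phi\ge0:\ \rho_1\le\rho(\Phi)<1,\ \|(I-\Phi)^{-1}\|\le K\}.\end{aligned}$$

Let $\mathcal H_1(k)$ consist of those $\Phi\in\mathcal H_1$ for which some set $S$ of at least $k$ channels has $\sum_{j\in S}\Phi_{ij}\ge\rho_1$ for every $i\in S$. The *risk* of a test is its largest false-alarm probability plus its largest miss probability.

**Remark 1 (The transient bound).** For symmetric $\Phi\ge0$, membership in $\mathcal H_0$ just means $\rho(\Phi)\le\rho_0$. For directed networks, some bound on transients is unavoidable. A directed path with weights $a=(1+\rho_1)/2$ has radius zero. Closing it with an edge of weight $a(\rho_1/a)^n$ puts it in $\mathcal H_1$. Detecting that edge takes exponentially many periods.

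We use the normalization

$$A=\Phi/\rho_0,\qquad g_{it}=\rho_0\gamma_{it},\qquad b=\rho_1/\rho_0,\qquad z_*=1/b\in(\rho_0,1),$$

and write $\bar g_t=n^{-1}\sum_i g_{it}$. The *gain range* $G\subset[0,\rho_0]$ is a fixed finite union of nondegenerate closed intervals. The next two assumptions are used only for the upper bound.

**Assumption 1 (Common sweep).** We have $g_{it}=g_t\in G$ for all $i$. Every interval of length $(\log T)^{-3}$ inside $G$ contains $g_t$ for at least $T(\log T)^{-4}$ values of $t$.

For large $T$, this holds for an evenly spaced ramp through $G$. It also holds with high probability for independent draws from a density bounded below on $G$.

**Assumption 2 (Inputs).** The $\mathbf e_t$ are independent, and $\mathbb E\exp(u^\top\mathbf e_t)\le\exp(K\|u\|^2/2)$ for all $u$. They have a common unknown covariance satisfying $\Sigma_e\ge I/K$ entrywise.

The full Gaussian experiment satisfies Assumption 2.

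### C. The covariance moment

Under these assumptions,

$$\mathbb E\,\mathbf y_t\mathbf y_t^\top=\sum_{m\ge0}g_t^mS_m,\qquad S_m=\sum_{j=0}^mA^j\Sigma_e(A^\top)^{m-j}.\tag{2}$$

There are constants $C_0$ and $\beta\in(b,1/\rho_0)$ such that, on $\mathcal H_0\cup\mathcal H_1$,

$$S_m\ge A^m/K,\qquad \|S_m\|\le C_0\beta^m,\qquad\text{and on }\mathcal H_0,\quad\|S_m\|\le K^3(m+1).\tag{3}$$

Only the middle bound on $\mathcal H_1$ needs an argument. Entrywise domination gives $\|\Phi\|\le K$ and $\|(I-z\Phi)^{-1}\|\le K$ for $|z|\le1$. By perturbation, the resolvent has norm at most $2K$ for $|z|\le1+1/(2K^2)$. Cauchy's estimate then gives $\|\Phi^m\|\le2K(1+1/(2K^2))^{-m}$, which suffices.

### D. The harmonic measure of the gain range

Let $\omega_G$ be the continuous function on the closed unit disc that equals $1$ on $G$, vanishes on the unit circle, and is harmonic elsewhere. Set

$$\omega=\omega_G(z_*)\in(0,1).$$

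For $G=[g_-,g_+]$, the conformal map of the slit disc onto an annulus gives $\omega=\mathcal I(z_*)/\mathcal I(g_+)$, where

$$\mathcal I(x)=\int_x^1\frac{ds}{\sqrt{(s-g_-)(s-g_+)(1-g_-s)(1-g_+s)}}.$$

For example, take a ramp from zero to full gain with $\rho_0=1/2$ and $\rho_1=5/6$. Then $\omega\approx0.53$, and the exponent in (1) is about $0.79$.

For small $h>0$, let $\mathcal C_h$ be the positively oriented boundary of the $h$-neighborhood of $G$ in $\mathbb C$. We always take $\rho_0+h<z_*$.

**Lemma 1 (Extremal product).** For every $\delta>0$ and every sufficiently small $h$, there is a finite product $B_0(z)=\prod_i(z-x_i)/(1-x_iz)$, with all $x_i\in G\setminus\{0\}$, such that

$$B_0(z_*)^{1/\omega+\delta}\le|B_0(z)|\le B_0(z_*)^{1/\omega-\delta}\qquad(z\in\mathcal C_h).$$

*Proof.* We use the Green equilibrium measure of the regular compact set $G$ [20, Sec. II.5]. It is a probability measure $\mu$ on $G$ whose potential $\int\log|(1-xz)/(z-x)|\,d\mu(x)$ is a positive multiple of $\omega_G(z)$. Take $h$ so small that $\omega_G>1-\delta\omega/2$ on $\mathcal C_h$. Approximate $\mu$ weakly by empirical measures of points $x_i\in G\setminus\{0\}$. Then $\log|B_0(z)|/\log B_0(z_*)$ converges to $\omega_G(z)/\omega$ uniformly on $\mathcal C_h$. ∎

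## IV. A Gain Sweep Counts Feedback Walks

Weighting the periods in (2) produces a linear combination of the $S_m$. The next lemma makes its coefficients nonnegative, so that one part of an unsafe network cannot cancel another.

**Lemma 2 (Nonnegative filter).** Fix $\delta\in(0,1/10)$. There is $r\in(1,b)$ such that the following holds under Assumption 1 for large $T$. There are integers $1\le j\le m_*=O(\log T)$, real weights $|\varphi_t|\le T^{1/2+3\delta}$, and numbers $\Lambda_m\in[0,T^\delta]$ vanishing for $m>m_*$, such that

$$\sum_{m\ge0}\beta^m\Big|\frac1T\sum_t\varphi_tg_t^m-\Lambda_m\Big|\le1,\tag{4}$$

$$\Lambda_m\ge T^{\omega/2-\delta}\,b^{-j}r^{j-m}\qquad(0\le m<j).\tag{5}$$

Also, for each fixed $\ell$, there are weights $|\psi_t|\le C\log^4T$ that satisfy (4) with $\Lambda_m$ replaced by the indicator of $m=\ell$.

*Proof.* Put $\tau_0=\sqrt{\beta\rho_0}<1$ and $m_*=\lceil2\log T/\log(1/\tau_0)\rceil$.

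*Step 1: functionals as weights.* Let $q$ be a real polynomial of degree at most $m_*$, and let $\|q\|_G=\max_G|q|$. Markov's polynomial inequality gives $|q'|\le Cm_*^2\|q\|_G$ on $G$. So $|q|\ge\|q\|_G/2$ on an interval of length $(\log T)^{-3}$ in $G$, and

$$\|q\|_G\le2\log^4T\cdot\frac1T\sum_t|q(g_t)|.$$

By Hahn–Banach, any linear functional on these polynomials with $|\mathcal Lq|\le Q\|q\|_G$ has the form $T^{-1}\sum_t\varphi_tq(g_t)$, with $|\varphi_t|\le2Q\log^4T$. If $|\varphi_t|\le T$, the terms $m>m_*$ contribute at most $T\sum_{m>m_*}\tau_0^{2m}=o(1)$ to (4).

The sequences $((\beta g)^m)_{m\ge0}$, $g\in G$, span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating them defines a power series that vanishes on an interval. So a fixed finite combination of them lies within $1/2$ of $(\beta^m1_{m=\ell})_m$. Representing the corresponding combination of point evaluations gives $\psi_t$.

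*Step 2: the functional.* The Bernstein–Walsh inequality gives $\max_{\mathcal C_h}|q|\le e^{C\sqrt h\,m_*}\|q\|_G$. Fix $h$ so small that this factor is at most $T^\delta$, that $\beta(\rho_0+h)\le\tau_0$, and that Lemma 1 applies.

Note that $B_0(1/z)=1/B_0(z)$ and $B_0(1)=1$. Let $B=B_0^N$, with $N$ maximal subject to $B(b)\le T^{\omega/2}$. Fix $r\in(1,b)$ with $B_0(r)\le B_0(b)^\delta$. Then $N\asymp\log T$, and

$$B(b)\ge cT^{\omega/2},\qquad B(r)\le T^{\delta/2},\qquad \max_{\mathcal C_h}|1/B|\le T^{1/2+\delta}.$$

Write $B(\lambda)=\sum_ja_j\lambda^j$, so that $|a_j|\le1$. Substituting $\lambda=1/z$ in Cauchy's formula gives, for $j\ge1$,

$$a_j=\frac1{2\pi i}\oint_{\mathcal C_h}\frac{z^{j-1}}{B(z)}\,dz,\qquad\text{and hence}\qquad\sum_{j>m_*}|a_j|\beta^j=O(1/T).\tag{6}$$

Define

$$\mathcal Lq=\frac1{2\pi i}\oint_{\mathcal C_h}\frac{r\,q(z)}{(1-rz)B(z)}\,dz,\qquad \Lambda_m=\sum_{m<j\le m_*}a_jr^{j-m}.$$

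Then $\mathcal L(z^m)=\sum_{j>m}a_jr^{j-m}$ is real, and $|\mathcal Lq|\le CT^{1/2+2\delta}\|q\|_G$. Step 1 supplies weights $\varphi_t$ of the stated size. By (6), each term $m\le m_*$ in (4) is $O(1/T)$. This proves (4).

*Step 3: positivity.* Let $d$ be the degree of $B_0$. For $0\le\operatorname{Re}s<-\log\max_ix_i$,

$$\chi(s):=\log B_0(e^s)=d\,s+\sum_{l\ge1}c_l\sinh(ls),\qquad c_l=\frac2l\sum_ix_i^l>0.$$

For real $s>0$ we have $\chi''(s)>0$, and $\chi'$ tends to infinity at the right endpoint. Fix $\nu$ with $\chi'(0)<\nu<\chi(\log r)/\log r$.

For $\nu N<j\le m_*$, solve $\chi'(s)=j/N$. The solution stays in a fixed compact subset of the open interval, and

$$a_j=\frac{e^{N\chi(s)-js}}{2\pi}\int_{-\pi}^{\pi}e^{N[\chi(s+iu)-\chi(s)-iu\chi'(s)]}\,du.$$

The bracket equals $-\chi''(s)u^2/2+O(|u|^3)$. Its real part is $-\sum_lc_l\sinh(ls)(1-\cos lu)\le-cu^2$. The integral is therefore $(1+o(1))\sqrt{2\pi/(N\chi''(s))}$, uniformly in $j$. Hence $a_j>0$ for $\nu N<j\le m_*$.

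For $\lambda\in\{r,b\}$, convexity gives $\nu\log\lambda<\chi(\log\lambda)$. Thus $\sum_{j\le\nu N}|a_j|\lambda^j=o(B(\lambda))$. With (6), this yields

$$\sum_{\nu N<j\le m_*}a_j\lambda^j=(1+o(1))B(\lambda).\tag{7}$$

Consider this positive sum at $\lambda=r$. For $m>\nu N$, the number $r^m\Lambda_m$ is a subsum of it. For $m\le\nu N$, it is $1+o(1)$ times the whole sum. So $0\le\Lambda_m\le2B(r)\le T^\delta$, and $\Lambda_m\ge\frac12a_jr^{j-m}$ whenever $\max(m,\nu N)<j\le m_*$.

Finally, (7) at $\lambda=b$ gives an index $j\in(\nu N,m_*]$ with $a_jb^j\ge B(b)/(2m_*)$. This index satisfies (5). ∎

A large Perron root need not produce a large total walk weight, because it may be carried by few channels. The next lemma shows that this is the only obstruction, even for nonnormal or reducible matrices. Let $\|Q\|_{(k)}$ be the largest operator norm of a $k\times k$ submatrix of $Q$.

**Lemma 3 (Localization or many walks).** Let $Q\ge0$, $1\le k\le n$ and $\|Q\|_{(k)}\le1$. Put $q=\max(1,\|Q\|)$. For every integer $s\ge0$,

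$$\rho(Q)^s\le3q^2(s+1)W_s,\qquad W_s=\frac1k\sum_{i=0}^s\mathbf 1^\top Q^i\mathbf 1 .$$

*Proof.* For $x\ge0$, let $x^\#$ retain the $k$ largest entries of $x$. Then $x\le x^\#+k^{-1/2}\|x\|\mathbf 1$. Given a unit vector $x\ge0$, put $x_0=x^\#$ and $x_{i+1}=(Qx_i)^\#$. Each $x_i$ is $k$-sparse with norm at most one, and $Qx_i\le x_{i+1}+qk^{-1/2}\mathbf 1$. By induction,

$$Q^sx\le x_s+qk^{-1/2}\sum_{i=0}^sQ^i\mathbf 1.\tag{8}$$

Apply the same bound to $Q^\top$ and sum the coordinates. Since $W_s\ge n/k\ge1$, we get $x^\top Q^i\mathbf 1\le2q\sqrt k\,W_s$ for $i\le s$. Now take for $x$ a nonnegative unit eigenvector with eigenvalue $\rho(Q)$. Multiplying (8) by $x^\top$ gives $\rho(Q)^s\le1+2q^2(s+1)W_s$. ∎

## V. Algorithm and Monitoring Guarantee

**Algorithm 1 (Output-only spectral alarm).**

*Input:* outputs $\mathbf y_t$, gains $g_t$, and constants $\rho_0,\rho_1,K,G,\delta$.

1. Take $r$ and $\varphi_t$ from Lemma 2.
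2. Fix $\ell$ with $K^3(\ell+1)+C_0+1\le r^\ell/(2K)$, and take the corresponding $\psi_t$.
3. *Aggregate branch.* Raise an alarm if $\hat s=(nT)^{-1}\sum_t\varphi_t(\mathbf 1^\top\mathbf y_t)^2$ exceeds $T^{4\delta}$.
4. *Scan branch.* Put $\hat S=T^{-1}\sum_t\psi_t\mathbf y_t\mathbf y_t^\top$ and $k_0=\min(n,\lceil T^{1-\delta}\rceil)$. Raise an alarm if $\|\hat S\|_{(k_0)}>r^\ell/(2K)$.

**Theorem 1 (Monitoring from a short record).** Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$. There are $\delta>0$ and $T_0$, depending only on $\rho_0,\rho_1,K,G,\varepsilon$, such that the following hold for $T\ge T_0$.

(i) If $T\ge n^{2/(2+\omega)+\varepsilon}$, Algorithm 1 errs with probability at most $\exp(-T^\delta)$ for every $\Phi\in\mathcal H_0\cup\mathcal H_1$.

(ii) If $1\le k\le n$ and $T\ge(n/k)^{2/\omega+\varepsilon}$, the aggregate branch alone has the same guarantee on $\mathcal H_0\cup\mathcal H_1(k)$.

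*Proof.* By (2)–(4),

$$\Big|\mathbb E\hat s-\frac1n\sum_m\Lambda_m\mathbf 1^\top S_m\mathbf 1\Big|\le C_0,\qquad\|\mathbb E\hat S-S_\ell\|\le C_0.\tag{9}$$

The $\mathbf y_t$ are independent and uniformly sub-Gaussian. Bernstein's inequality for sub-exponential sums [21] gives

$$\Pr\big(|\hat s-\mathbb E\hat s|>T^{4\delta}/2\big)\le2e^{-cT^{2\delta}}.$$

The same inequality, with a $1/4$-net on each pair of supports, gives

$$\Pr\big(\|\hat S-\mathbb E\hat S\|_{(k_0)}>1\big)\le2(9n)^{2k_0}e^{-cT/\log^8T}.$$

In case (i) we have $n\le T^{3/2}$, so these bounds sum to at most $\exp(-T^\delta)$. Case (ii) needs only the first. Assume from now on that the relevant deviations do not occur.

On $\mathcal H_0$, (3) and (9) give $\mathbb E\hat s\le C_0+K^3(m_*+1)^2T^\delta<T^{4\delta}/2$. They also give $\|\hat S\|_{(k_0)}\le K^3(\ell+1)+C_0+1$. Neither branch raises an alarm.

On $\mathcal H_1$, nonnegativity of all the $\Lambda_m$ lets us discard the terms $m\ge j$. By (3) and (5),

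$$\mathbb E\hat s\ge\frac{T^{\omega/2-\delta}}{Kn}\sum_{m<j}b^{-j}r^{j-m}\,\mathbf 1^\top A^m\mathbf 1-C_0.\tag{10}$$

For (i), suppose the scan raises no alarm. Then

$$\|A^\ell\|_{(k_0)}\le K\|S_\ell\|_{(k_0)}\le K\big(r^\ell/(2K)+C_0+1\big)\le r^\ell.$$

Apply Lemma 3 with $Q=(A/r)^\ell$ and $s=\lfloor(j-1)/\ell\rfloor$. Here $\|Q\|\le C$ and $\rho(Q)^s\ge(b/r)^{j-\ell}$. So the sum in (10) is at least $ck_0/j\ge ck_0/m_*$. For small $\delta$, the hypothesis on $T$ gives $k_0T^{\omega/2-6\delta}\ge n$. Hence $\mathbb E\hat s\ge2T^{4\delta}$, and the aggregate branch raises an alarm.

For (ii), the cluster gives $\mathbf 1^\top A^{j-1}\mathbf 1\ge kb^{j-1}$. So the sum in (10) is at least $k/b$. For small $\delta$ we have $kT^{\omega/2-6\delta}\ge n$, and the conclusion is the same. ∎

**Remark 2 (Scope and cost).** The alarm uses neither $\theta$ nor $\mathbf C$, and its guarantee is uniform across degenerate Perron roots. Given the weights, the aggregate branch costs $O(nT)$ operations. The scan is an exhaustive search. For symmetric networks with bounded resolvent and a gain ramp, running the alarm on a finite grid of thresholds estimates $\rho(\Phi)$ to any fixed accuracy from $n^{1-c}$ periods, where $c>0$ depends on the accuracy.

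## VI. Sharpness

We now work in the full Gaussian experiment, with arbitrary gains $g_{it}\in[0,\rho_0]$. We will join a random safe network to a random unsafe network by a path along which the law of the data barely moves.

A dot denotes differentiation in the path parameter $z$. The notation $\tilde O$ hides fixed powers of $\log n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. All bounds are uniform in $z$ and in the gains.

### A. From cumulants to total variation

For polynomials in $\xi$, define $\|\sum_ac_a\xi^a\|_*^2=\sum_aa!\,c_a^2$, where $a$ ranges over multi-indices.

**Lemma 4 (Finitely many cumulants suffice).** Let $\sigma_1,\dots,\sigma_n$ be independent labels with common law $\pi>0$ on a finite set. Given $\sigma$, let the data be centered Gaussian with covariance $\Sigma(\sigma)\succeq cI$, and let its coordinates be split into $n$ groups. Fix $\eta>0$ and put $D=\lceil3/\eta\rceil$. Suppose that $\pi$ and $\Sigma$ are differentiable at $z$, and that:

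(a) changing one label changes $\Sigma$ by at most $\vartheta=n^{-\eta}$ in Frobenius norm;

(b) for $\sigma$ outside a set of negligible probability, every change of a single label $\sigma_i$ alters only entries whose row or column is in group $i$;

(c) $|\dot\pi_\alpha|/\pi_\alpha\le n$ for all $\alpha$, and $\|\dot\Sigma\|_F\le n$.

Let $\kappa_j(\xi)$ be the $j$th cumulant, over $\sigma$, of $H=\frac12\xi^\top\Sigma(\sigma)\xi$. Then the density $P_z$ of the data satisfies

$$\|\dot P_z\|_{L^1}\le C\sum_{j=1}^D\|\dot\kappa_j\|_*+C/n.$$

*Proof.* Write $\mathcal N_\Sigma$ for the centered Gaussian density. We use three facts about homogeneous polynomials of bounded degree.

First, an order-$m$ tensor $X$ satisfies $\|\langle X,\xi^{\otimes m}\rangle\|_*^2\le m!\|X\|_F^2$, with equality for symmetric $X$. In particular, $\|uu'\|_*\le C\|u\|_*\|u'\|_*$.

Second, $\|u(\partial)\mathcal N_\Sigma\|_{L^1}\le C\|u\|_*$ when $\Sigma\succeq cI$. For $\Sigma=cI$ this follows from Hermite orthogonality, and the general case follows by convolution.

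Third, the derivative of $\mathcal N_\Sigma$ in a covariance direction $X$ is $\frac12(\partial^\top X\partial)\mathcal N_\Sigma$.

For a polynomial $u$ depending on $\sigma$, put

$$\|u\|_2^2=\mathbb E\|u\|_*^2,\qquad\langle u\rangle=\mathbb E\big[u(\sigma)(\partial)\,\mathcal N_{\Sigma(\sigma)}\big].$$

Then $\dot P_z=\langle s_0\rangle+\langle s_1\rangle$, where $s_0=\sum_i\dot\pi_{\sigma_i}/\pi_{\sigma_i}$ and $s_1=\dot H$. By (c), both have norm at most $n^{3/2}$.

*Resampling.* Write $u-\mathbb Eu=\sum_i\Delta_iu$ in martingale differences, so that $\sum_i\|\Delta_iu\|_2^2\le\|u\|_2^2$. Let $\sigma^i$ be $\sigma$ with label $i$ resampled, and put $H_i=H(\sigma^i)-H(\sigma)$. Define

$$\mathcal T_qu=\frac1{q!}\sum_i\mathbb E\big[\Delta_iu(\sigma^i)\,H_i^q\mid\sigma\big].$$

In $\langle\Delta_iu\rangle$, replace $\sigma$ by $\sigma^i$, which has the same law. Then Taylor-expand $\mathcal N_{\Sigma(\sigma^i)}$ about $\Sigma(\sigma)$. The term of order zero vanishes, since $\mathbb E[\Delta_iu(\sigma^i)\mid\sigma]=0$. All intermediate covariances are $\succeq cI$. The three facts therefore give

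$$\langle u\rangle=\langle\mathbb Eu\rangle+\sum_{q=1}^m\langle\mathcal T_qu\rangle+\mathrm{rem},\qquad\|\mathrm{rem}\|_{L^1}\le C\sqrt n\,\vartheta^{m+1}\|u\|_2.\tag{11}$$

*Contraction.* Outside the exceptional set in (b), every monomial in the $i$th summand of $\mathcal T_qu$ contains a variable from group $i$. A monomial of bounded degree thus occurs in boundedly many summands. Distinct monomials are orthogonal, so the squared norm of the sum is at most $C$ times the sum of the squared norms. If $\max_\sigma\|u\|_*\le n^{O(1)}$, the exceptional set contributes negligibly, and

$$\|\mathcal T_qu\|_2\le C\vartheta^q\|u\|_2+\text{negligible}.\tag{12}$$

*Iteration.* Put $s_j=0$ for $j\ge2$, and define $u_j=s_j+\sum_{l<j}\mathcal T_{j-l}u_l$ for $0\le j\le D$. Each $u_j$ is homogeneous of degree $2j$ and has $\max_\sigma\|u_j\|_*\le n^{O(1)}$. By (12), $\|u_j\|_2\le Cn^{3/2}\vartheta^{j-1}$.

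Apply (11) to each $u_l$ with $m=D-l$, and sum over $l$. The terms containing $\mathcal T_q$ cancel, leaving

$$\Big\|\dot P_z-\sum_{j=0}^D\langle\mathbb Eu_j\rangle\Big\|_{L^1}\le Cn^2\vartheta^D\le C/n.$$

To identify $\mathbb Eu_j$, fix $\xi$ and repeat the same algebra with $\langle u\rangle$ replaced by $\mathbb E[x^lu\,e^{xH}]$ for $u$ of degree $2l$. As $x\to0$, this gives

$$\partial_z\mathbb Ee^{xH}=\Big(\sum_{j=0}^Dx^j\,\mathbb Eu_j\Big)\mathbb Ee^{xH}+O(x^{D+1}).$$

Thus $\mathbb Eu_0=0$ and $\mathbb Eu_j=\dot\kappa_j/j!$. The second fact finishes the proof. ∎

### B. Short records see only trees

A *block family* consists of a probability vector $\pi$ on $\tilde O(1)$ types and a real matrix $J$ indexed by those types. Both are $C^1$ functions of $z$ on a subinterval of $[0,1]$, and we require that:

- $J$ is block diagonal with fixed blocks, and types in the same block have equal probability;
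- the row and column sums of $|J|^m$ are at most $2b^m$, and those of $|\dot J|$ are bounded;
- $|\dot\pi_\alpha|/\pi_\alpha=\tilde O(1)$.

Here $|J|$ is the entrywise absolute value. Give the channels independent types $\sigma_i\sim\pi$. Let column $\alpha$ of $U$ be the indicator of type $\alpha$ scaled to unit length, or zero if that type is absent. The associated random network is $A=UJU^\top$.

Put $R(g)=(I-gJ)^{-1}J$. A *decorated graph* $F$ is a directed multigraph with at least one edge, loops allowed, in which each edge $e$ carries a gain $g_e\in G$ and an order $q_e\in\{1,2\}$. Set $Q_e=R(g_e)$ for order one and $Q_e=R(g_e)R(g_e)^\top$ for order two. The *density* of $F$ is

$$\mathsf t(F)=\mathbb E\prod_{e=(i,i')}\frac{Q_e(\sigma_i,\sigma_{i'})}{\sqrt{\pi_{\sigma_i}\pi_{\sigma_{i'}}}}.$$

The words "connected" and "tree" refer to the underlying undirected multigraph.

**Proposition 1 (Tree matching).** Fix $\eta>0$ and put $D=\lceil3/\eta\rceil$. Suppose $\bar g_t\in G$ for all $t$, and consider a block family with $n\pi_\alpha\ge k\ge Tn^{3\eta}$ for all types. Suppose $\dot{\mathsf t}(F)=o(T^{-1/2})$ uniformly over decorated trees with at most $D$ edges. Then the laws of the data at any two values of $z$ have total variation distance $o(1)$.

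*Proof.* We may discard $\mathbf r_{\mathrm{on},t}$, since it is a known function of $(\mathbf r_{1,t},\mathbf r_{2,t})$ plus independent noise.

*Step 1: a pairwise approximation.* Let $\Gamma_t=\mathrm{diag}(g_{1t},\dots,g_{nt})$. The Neumann series gives

$$M_t:=(I-L_t)^{-1}-I=U(I-JU^\top\Gamma_tU)^{-1}JU^\top\Gamma_t.$$

Given $\sigma$, the covariance of $(\mathbf r_{1,t},\mathbf r_{2,t})$ is

$$I+\begin{pmatrix}0&M_t^\top\\M_t&M_t+M_t^\top+2M_tM_t^\top\end{pmatrix}.\tag{13}$$

Since $\rho_0b<1$, the map $(\mathbf r_1,\mathbf v)\mapsto(\mathbf r_1,\mathbf r_2)$ and its inverse have bounded norm. So the eigenvalues of (13) lie in a fixed interval $[2c,C]$.

Let $V_{i\alpha}=1_{\sigma_i=\alpha}/\sqrt{n\pi_\alpha}$ and $\overline{g_t^2}=n^{-1}\sum_ig_{it}^2$. With $R=R(\bar g_t)$ and $X=VRV^\top\Gamma_t$, define

$$\Sigma_t(V)=I+\begin{pmatrix}0&X^\top\\X&X+X^\top+2\,\overline{g_t^2}\,VRR^\top V^\top\end{pmatrix}.\tag{14}$$

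Its entries for channels $i,i'$ depend on the labels only through $\sigma_i$ and $\sigma_{i'}$.

Put $\tau=k^{-1/2}\log n$. Let $\mathcal E$ be the event that

$$\Big|\frac1{n\pi_\alpha}\sum_{i:\sigma_i=\alpha}g_{it}^q-\frac1n\sum_ig_{it}^q\Big|<\tau\qquad\text{for all }\alpha,\ t\text{ and }q\in\{0,1,2\}.$$

By Bernstein's inequality, its complement has negligible probability. Suppose $\sigma$ is within one label change of $\mathcal E$. Then $U-V$, $U^\top\Gamma_tU-\bar g_tI$ and $U^\top\Gamma_t^2U-\overline{g_t^2}I$ all have norm $O(\tau)$. So (13) and (14) differ by a matrix of norm $O(\tau)$ and rank $\tilde O(1)$. Over $T$ periods, the Kullback–Leibler divergence between the two Gaussian laws is $\tilde O(T\tau^2)=o(1)$.

*Step 2: truncation.* For atypical labels, (14) need not be positive definite. We therefore project $V$ onto $\{\|V\|\le2\}$, form (14), and project the result onto $\{\Sigma\succeq cI\}$. Both projections are taken in Frobenius norm and are $1$-Lipschitz. Let $\Sigma(\sigma)$ be the direct sum of the resulting matrices over $t$.

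Within one label change of $\mathcal E$, both constraints hold strictly, so the projections do nothing at $z$ or nearby. Hence the mixture with covariance $\Sigma(\sigma)$ is within $o(1)$ of the true law in total variation. Condition (b) of Lemma 4 holds, with coordinates grouped by channel.

One label change moves $V$ by at most $\sqrt{2/k}$ in Frobenius norm. It therefore moves $\Sigma$ by at most $C\sqrt{T/k}\le n^{-\eta}$, which is (a). Since $\|\dot V\|_F=\tilde O(\sqrt{n/k})$, the matrix $\Sigma$ is Lipschitz in $z$ with constant $\tilde O(\sqrt{Tn/k})\le n$. This gives (c) for almost every $z$.

By Lemma 4 and integration in $z$, it remains to show that $\|\dot\kappa_j\|_*=o(1)$ for $j\le D$. We may compute with the unprojected matrices (14). This changes $\dot\kappa_j$ negligibly, because the two models agree on $\mathcal E$ and all relevant quantities are polynomially bounded.

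*Step 3: counting graphs.* The matrices $Q_e$ and $\dot Q_e$ have bounded absolute row and column sums. Let $F$ be connected, with $v$ vertices and $j$ edges. Only assignments within one block contribute to $\mathsf t(F)$. Summing along a spanning tree gives $|\mathsf t(F)|\le C\sum_\alpha\pi_\alpha^{v-j}$, and the derivative obeys the same bound up to a factor $\tilde O(1)$. So tree densities are bounded, and

$$|\mathsf t(F)|+|\dot{\mathsf t}(F)|=\tilde O\big((n/k)^{j-v}\big)\qquad(j\ge v).\tag{15}$$

The coefficient tensor of $\kappa_j$ consists of joint cumulants of $j$ entries of (14). Apart from the constant $I$, each entry is a sum of at most three edge factors from the definition of $\mathsf t$. Their coefficients are $O(1/n)$ and do not depend on $z$.

Thus $j$ entries define decorated graphs with $j$ edges, whose vertices are the $v$ distinct channels involved. There are $O(n^vT^j)$ choices of entries with a given $v$. If the graph is disconnected, the cumulant vanishes by independence. Otherwise, the moment–cumulant formula writes it as $n^{-j}$ times a bounded combination of products $\prod_a\mathsf t(F_a)$, where the connected graphs $F_a$ partition the edges.

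If $v=j+1$, every $F_a$ is a tree, so each product has derivative $o(T^{-1/2})$. If $v\le j$, the cycle ranks of the edge-disjoint $F_a$ sum to at most $j-v+1$. By (15), each product then has derivative $\tilde O((n/k)^{j-v})$. Summing squares gives

$$\|\dot\kappa_j\|_*^2\le o\big((T/n)^{j-1}\big)+\tilde O\Big(\sum_{v=1}^j(T/n)^v(T/k^2)^{j-v}\Big)=o(1).\qquad∎$$

### C. Masking an unsafe cluster

**Theorem 2 (Sharpness).** Fix $\varepsilon>0$. Consider the full Gaussian experiment with any deterministic gains $g_{it}\in[0,\rho_0]$ such that $\bar g_t\in G$ for all $t$. If

$$1\le T\le n^{-\varepsilon}\min\{k,\ (n/k)^{2/\omega}\},$$

then every test of $\mathcal H_0$ against $\mathcal H_1(k)$ has risk at least $1-o(1)$ as $n\to\infty$. In particular, this holds for $\mathcal H_0$ against $\mathcal H_1$ whenever $T\le n^{2/(2+\omega)-\varepsilon}$.

*Proof.* The last statement is the case $k=n^{2/(2+\omega)}$. For the first, put $\eta=\varepsilon/3$, $D=\lceil3/\eta\rceil$ and $\pi_*=2k/n$. The hypothesis implies $k\ge n^\varepsilon$ and $1/n\le\pi_*\le2n^{-\varepsilon\omega/2}$.

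The cluster will be a single type with probability $\pi_*$ and block $[1/z]$, for $z\in[z_*,1]$. Its contribution to the density of a decorated tree $F$ is $\pi_*f(z)$, where

$$f(z)=\prod_e(z-g_e)^{-q_e}.$$

We cancel the variation of this term, simultaneously for all trees with at most $D$ edges, by varying the probabilities of safe blocks.

*Step 1: moving the evaluation to the unit circle.* Fix $\delta\in(0,1)$ with $\delta(1+1/\omega)\le\varepsilon/2$, and take $h$ and $B_0$ from Lemma 1. Let $B=B_0^N$, with $N$ maximal subject to $B(z_*)\ge\pi_*^{1-\delta}$. Then $N=O(\log n)$, and

$$\pi_*/B(z_*)\le\pi_*^\delta,\qquad\max_{\mathcal C_h}|B|\le C\pi_*^{(1-\delta)(1/\omega-\delta)}\le CT^{-1/2}.\tag{16}$$

Define

$$\mathcal K(u,z)=\frac{B(u)/B(z)-1}{u-z}=\frac1{B(z)}\int_0^1B'\big(z+s(u-z)\big)\,ds.$$

This is analytic in $u$ for $|u|<1/\rho_0$. The function $f$ has poles only in $G$ and vanishes at infinity. Shrinking the unit circle to $\mathcal C_h$ and using Cauchy's formula outside $\mathcal C_h$, we obtain

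$$\frac1{2\pi i}\oint_{|u|=1}\mathcal K(u,z)f(u)\,du=f(z)+\frac1{2\pi i\,B(z)}\oint_{\mathcal C_h}\frac{B(u)f(u)}{u-z}\,du.\tag{17}$$

Let $p=\lceil\log^2n\rceil$, and put $c_\zeta(z)=\zeta\,\mathcal K(\zeta,z)/p$ for each $p$th root of unity $\zeta$. On the closed unit disc, $B'$ and $B''$ are $\tilde O(1)$. On $[z_*,1]$, we have $B\ge B(z_*)$ and $B'/B=\tilde O(1)$. So $c_\zeta$ and $\dot c_\zeta$ are $\tilde O(1/B(z_*))$.

Differentiate (17) in $z$ and apply the $p$-point trapezoidal rule on the left. The integrand is analytic and bounded by $n^{O(1)}$ on a fixed annulus around the circle. The quadrature error is therefore $n^{O(1)}e^{-cp}$, which is negligible. Since $f$ is bounded on $\mathcal C_h$, (16) gives

$$\pi_*\Big|f'(z)-\sum_\zeta\dot c_\zeta(z)f(\zeta)\Big|=\tilde O\big(\pi_*^\delta T^{-1/2}\big)=o(T^{-1/2}).\tag{18}$$

*Step 2: realizing roots of unity by nonnegative blocks.* Let $\Pi$ be the cyclic shift on $\mathbb Z_p$, with $\Pi_{\alpha,\alpha+1}=1$. For $d\in(\mathbb C\setminus\{0\})^p$, put $J_d=\mathrm{diag}(d)\,\Pi\,\mathrm{diag}(d)^{-1}$. Form the matrices $Q_e$ from $J_d$, with unconjugated transposes, and let

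$$f_d=\frac1p\sum_\alpha\prod_{e=(i,i')}Q_e(\alpha_i,\alpha_{i'}).$$

The sum is over all maps $\alpha$ from the vertices of $F$ to $\mathbb Z_p$.

The matrix $R(g)$ for $J_d$ is the corresponding matrix for $\Pi$, conjugated by $\mathrm{diag}(d)$. So $f_d$ is a Laurent polynomial in $d$, and the absolute values of the exponents in each monomial sum to at most $4D$.

At $d=(\zeta^\alpha)_\alpha$ we have $J_d=\zeta^{-1}\Pi$. All row and column sums of $Q_e$ then equal $(\zeta-g_e)^{-q_e}$. Summing out the leaves of $F$ one at a time gives $f_d=f(\zeta)$.

Fix a set $Y\subset[1,2]$ of $8D+1$ points that includes $1$. Let $\mathcal D$ be the set of $d\in Y^p$ with at most $4D$ coordinates different from $1$, so that $|\mathcal D|=\tilde O(1)$. Inverting a fixed Vandermonde system gives complex measures $\nu_\alpha$ on $Y$, of bounded total variation, with $\int x^m\,d\nu_\alpha=\zeta^{\alpha m}$ for $|m|\le4D$. Thus $f(\zeta)$ is the integral of $f_d$ against $\bigotimes_\alpha\nu_\alpha$.

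Write $\nu_\alpha=\delta_1+(\nu_\alpha-\delta_1)$, where $\delta_1$ is the point mass at $1$, and expand the product. Each $\nu_\alpha-\delta_1$ has total mass zero. A term with more than $4D$ such factors therefore annihilates every monomial of $f_d$. The remaining terms are supported on $\mathcal D$. Hence

$$f(\zeta)=\sum_{d\in\mathcal D}\lambda_{\zeta d}f_d,\qquad\lambda_{\zeta d}=\tilde O(1),\tag{19}$$

with coefficients that do not depend on $F$.

*Step 3: the path.* Take

$$J=[1/z]\ \oplus\ \bigoplus_{d\in\mathcal D}J_d\ \oplus\ [0].$$

Give the first type probability $\pi_*$. Give block $d$ the total probability

$$\mu_d(z)=\frac1{2|\mathcal D|}-\pi_*\operatorname{Re}\sum_\zeta c_\zeta(z)\lambda_{\zeta d},$$

divided equally among its $p$ types. The last type receives the rest.

The correction term and its derivative are $\tilde O(\pi_*^\delta)$, which is polynomially small. So for large $n$, every type has probability at least $\pi_*$, and $|\dot\pi_\alpha|/\pi_\alpha\le1$. Each $J_d^m$ has one nonzero entry in each row and column, lying in $[1/2,2]$. We therefore have a block family with $n\pi_\alpha\ge k\ge Tn^{3\eta}$.

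Its tree densities are $\mathsf t(F)=\pi_*f(z)+\sum_d\mu_d(z)f_d$. Substituting (19) in (18) and taking real parts gives $\dot{\mathsf t}(F)=o(T^{-1/2})$. By Proposition 1, the laws at $z=1$ and $z=z_*$ have total variation distance $o(1)$.

At $z=1$ we have $A\ge0$ and $\|A^m\|\le2$, so $\Phi=\rho_0A\in\mathcal H_0$. At $z=z_*$ we have $\|\Phi^m\|\le2\rho_1^m$, so $\|(I-\Phi)^{-1}\|\le K$. The channels of the first type form a cluster with row sums $\rho_1$. With probability $1-o(1)$ there are at least $k$ of them, and then $\Phi\in\mathcal H_1(k)$. Averaging the two error probabilities of any test over these priors proves the theorem. ∎

### D. Which designs and targets allow a saving

**Corollary 1 (Nearly linear lower bounds).** In the full Gaussian experiment, let $T\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

(i) Suppose the means $\bar g_t$ lie uniformly within $o(1)$ of a set of at most $q$ points, with $q$ fixed. Then every test of $\mathcal H_0$ against $\mathcal H_1$ has risk at least $1-o(1)$. This covers any fixed number of gain regimes, and gains $\gamma_{it}$ drawn i.i.d. from a fixed law.

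(ii) For any gains, every test of $\Phi=0$ against signed symmetric rank-one couplings with eigenvalue $\rho_1$ has risk at least $1-o(1)$.

(iii) For any gains and large $n$, no estimator achieves $\|\hat\Phi-\Phi\|<\rho_0/2$ with probability $2/3$ throughout $\mathcal H_0$.

*Proof.* (i) Pass to a subsequence along which the $q$ points converge to $x_1,\dots,x_q$. Let $G$ be the closed $h$-neighborhood of these limits in $[0,\rho_0]$. Comparing $\omega_G$ with $\sum_i\log|(1-x_iz)/(z-x_i)|$ by the maximum principle gives $\omega=O(1/\log(1/h))$. Take $h$ small and apply Theorem 2. For i.i.d. gains, Hoeffding's inequality verifies the hypothesis with $q=1$, with probability $1-o(1)$.

For (ii) and (iii), apply Proposition 1 with $G=[0,\rho_0]$, $\pi=(1/2,1/2)$, $k=n/2$, $\eta=\varepsilon/4$ and $z\in[0,1]$. Use, respectively,

$$J=\frac{zb}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad J=\frac12\begin{pmatrix}1+z&1-z\\1-z&1+z\end{pmatrix}.$$

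In each family, all row and column sums are equal and independent of $z$. So all tree densities are constant. The first family proves (ii). The second stays in $\mathcal H_0$, while the second singular value of $\Phi$ moves from $0$ to $\rho_0$ whenever both types occur. An estimator as in (iii) would distinguish the two endpoints. ∎

**Remark 3 (Gain design).** For entrywise identification with factor-driven signals, [1] shows that correlated gain paths degrade conditioning. For monitoring a large network in our setting, the ranking is reversed. Independent gains average out within each large cluster, whereas a common gain moves every cluster along its response curve. Among all nonadaptive designs with gains in a given interval, the common ramp attains the best exponent.

## VII. Conclusion

A nonnegative feedback network can be monitored from polynomially fewer periods than it takes to learn it. For a fixed spectral separation, bounded safe transients, and Assumptions 1 and 2, the required record has length $n^{2/(2+\omega)+o(1)}$. The gain design enters through a single number, the harmonic measure of its range.

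The results are asymptotic, and we have not optimized their constants. They do not provide the exact boundary calibration sought in [1], because the hypotheses are separated. They also exclude input factors whose variance grows with $n$. It remains open whether the scan can be replaced by a polynomial-time procedure, and whether gains chosen adaptively from the outputs can lower the exponent.
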